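\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\sinks}{sinks}
\DeclareMathOperator{\con}{con}

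\title{Certifying Valid Adjustments with No DAG Knowledge:\\ The Exact Limit of Sub-sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of features can sometimes be shown to be a valid adjustment from observational data. Shah, Shanmugam and Ahuja do this with one known parent of the treatment and an invariance test on sub-samples. Their test covers the sets that omit the parent, and they ask what else can be reached. We determine the limit for all procedures that see the observational distribution, in generic discrete semi-Markovian models whose features are pre-treatment and take at least four values. Call a feature a \emph{witness} if it is not densely connected to the outcome, but becomes so when a hidden confounder of treatment and outcome is added. If the graph has a back-door set and a witness, then repeated sub-sampling finds \emph{every} back-door set, with no expert input. If it has no witness, then no sound procedure certifies \emph{any} set, even when told the whole graph apart from the presence of that one confounder. This limit lies strictly beyond the known limit for conditional independence tests. Reaching it requires sub-sampling weights that depend on the distribution. We give graphs with $d$ features and a witness whose distributions satisfy no non-trivial polynomial identity of degree below $4^{d-1}-1$, whereas a fixed sub-sampling function tests identities of degree two.
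\end{abstract}

\section{Introduction}
To estimate a treatment effect from observational data, one usually adjusts for some of the observed features. When the causal graph is known, the back-door criterion says which sets may be used \citep{pearl09}. When it is unknown, one would like the data to vouch for a set.

\citet{shah22} show that a little knowledge makes this possible. An expert names one parent of the treatment, and that parent is used to split the sample into synthetic environments. Under a faithfulness assumption, a set that omits the parent is a back-door set exactly when the law of the outcome, given the set and the treatment, is the same in all environments. The method certifies nothing if every back-door set contains the parent, or if the treatment has no observed parent, as in the M-bias graph. The authors propose looking for other minimal knowledge that would cover more sets.

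Both ingredients of the method can be varied. The expert could say something else, and the sub-sampling could be more elaborate. We therefore ask: \emph{which back-door sets can be certified by any use of the observational distribution, and what must the expert supply?}

\subsection{Our Contributions}
We answer with a single graphical condition, the existence of a witness, which can be checked in polynomial time.

If a graph has a witness and a back-door set, then every graph with the same equality constraints has the same back-door sets (Theorem~\ref{thm:suff}). These constraints can be tested by repeated sub-sampling, so all back-door sets can be listed without an expert. If there is no witness, then a hidden confounder of treatment and outcome cannot be excluded by any function of the distribution (Theorem~\ref{thm:nec}). So, for the purpose of certifying a set in a generic model, the name of a parent is either unnecessary or insufficient.

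We then give graphs that have a witness but no conditional independence at all. In these graphs every sub-sampling function chosen in advance is uninformative, even if it acts on exponentially large batches of units (Theorem~\ref{thm:deg}). A single sub-sampling step with inverse propensity weights certifies their back-door set.

\subsection{Outline}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:main} states the results, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:disc} discusses limitations. The proofs are in the Appendix.

\section{Related Work}\label{sec:related}
\subsection{Finding valid adjustments from an equivalence class}
\citet{zhang08} introduced \emph{visible} edges of ancestral graphs. These are the directed edges that no compatible graph allows to be confounded. Visibility underlies the adjustment criteria of \citet{maathuis15} and \citet{perkovic18}, and the latter is complete for Markov equivalence classes. Our condition is modelled on visibility. A Markov equivalence class records only conditional independences, and our examples show that the distribution can certify more than its class does.

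\subsection{Finding valid adjustments with an auxiliary feature}
\citet{entner13} certify a set through two independence tests on an auxiliary feature, and prove completeness for inferring a non-zero effect from independences. \citet{silva16} call that feature a witness, and we borrow the word for a wider notion. The methods of \citet{cheng20} and \citet{shah22}, and the recent treatment of cyclic models by \citet{vicente26}, also rest on conditional independence in the observed distribution.

\subsection{Constraints beyond conditional independence}
Hidden-variable models imply independences that appear only after reweighting \citep{robins86,verma90}. They define the nested Markov model \citep{richardson23}, and \citet{evans18} proved that discrete models have no other equality constraints. We rely on that theorem. Dense connection is due to \citet{shpitser18}. Our parity constructions adapt those of \citet{evans18,evans21}, and our examples are variants of the graph of \citet{verma90}.

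Such constraints have been used to test for missing edges \citep{shpitser09}, and they can be tested by resampling \citep{thams23}. The closest work is that of \citet{bhattacharya22}, who give sufficient conditions under which a constraint of this kind verifies the front-door assumptions. We know of no earlier necessary and sufficient condition for certifying back-door sets from the full distribution. Our proof needs no characterization of which graphs have the same nested model.

\section{Problem Formulation}\label{sec:setup}
\noindent{\bf Notations.} The observed variables are $V=\bx\cup\{t,y\}$. Here $\bx$ is a set of $d$ features, $t\in\{\pm1\}$ is the treatment and $y$ is the outcome. Each $v\in V$ has a finite alphabet $\X_v$ with at least two values. A law on $V$ is \emph{positive} if it has full support.

\subsection{Semi-Markovian Models and Back-door Sets}
A graph $\G$ on $V$ has directed edges, which form no cycle, and bi-directed edges. A pair may be joined by both. Each bi-directed edge stands for its own hidden parent of the two endpoints. A \emph{model} on $\G$ consists of independent laws for the hidden variables and a conditional probability table for each observed variable given its parents. Let $\M(\G)$ be the set of resulting laws on $V$.

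Hidden alphabets of a bounded size already produce all of $\M(\G)$ \citep{rosset18}. We fix such a size, valid for all graphs on $V$. ``Almost every model'' refers to Lebesgue measure on the tables.

A set $\bz\subseteq\bx$ is a \emph{back-door set} if it d-separates $t$ from $y$ once the edge $t\to y$ is deleted. This is the usual criterion under the following assumption, which we take from \citet{shah22}.

\begin{assumption}\label{as:pre}
The edge $t\to y$ is present, and no other directed edge leaves $t$ or $y$.
\end{assumption}

\begin{assumption}\label{as:four}
Every feature takes at least four values.
\end{assumption}

\subsection{Sound Rules}
\begin{definition}(Sound rule.)
An expert sends a message that is a function of the graph. A \emph{rule} is a Borel map from the observed law and the message to a possibly empty family of subsets of $\bx$. It is \emph{sound} if, for every graph satisfying Assumption~\ref{as:pre} and almost every model on it, it returns only back-door sets.
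\end{definition}

Discarding a null set of models plays the role of faithfulness. In almost every model, a set that is not a back-door set gives the wrong effect (Lemma~\ref{lem:path}). So nothing changes if we ask only that the returned sets be valid adjustments.

\subsection{Linked Sets and Witnesses}
For $C\subseteq V$, let $\pa(C)$ be the set of observed parents of members of $C$. Let $\sinks(C)$ be the set of members with no child in $C$. We call $C$ \emph{connected} if it is connected by the bi-directed edges inside it. The maximal connected subsets of a set are its \emph{districts}.

\begin{definition}(Linked set.)
A set $S\subseteq V$ is \emph{linked} if some non-empty connected set $C$ satisfies
\[
\sinks(C)\subseteq S\subseteq C\cup\pa(C).
\]
We then say that $C$ \emph{carries} $S$.
\end{definition}

Linked sets are the parametrizable sets of \citet{evans18}, and linked pairs are the densely connected pairs. Write $\G^+$ for $\G$ with the edge $t\bi y$ added. It has no back-door set.

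\begin{definition}(Witness.)
A feature $w$ is a \emph{witness} in $\G$ if $\{w,y\}$ is linked in $\G^+$ but not in $\G$.
\end{definition}

Appendix~\ref{app:prelim} shows how to check this in polynomial time.

\section{Main Results}\label{sec:main}
We first describe the sub-sampling that we use. We then give a sufficient condition for certification, show that it is necessary, and show that fixed sub-sampling falls short of it.\\

\noindent{\bf Sub-sampling.} Fix a positive reference law $\rho_v$ for each variable. For $W\subseteq V\setminus\{v\}$, the \emph{step} $(v,W)$ keeps a unit with probability proportional to $\rho_v(v)/P(v\mid W)$, where $P$ is the current law. The kept units have law
\[
P'=P\cdot\frac{\rho_v(v)}{P(v\mid W)}.
\]
Unlike the sub-sampling of \citet{shah22}, a step depends on $P$, and steps can be repeated.\\

\noindent{\bf Invariance testing.} A vertex $v$ is \emph{fixable} if its district $B$ contains no other descendant of $v$. To fix it, apply the step $(v,(B\cup\pa(B))\setminus\{v\})$ and delete all edges with an arrowhead at $v$. The \emph{nested model} $\N(\G)$ consists of the positive laws that, after every sequence of fixings of distinct vertices, obey the d-separations of the resulting graph. It does not depend on the reference laws. Membership is a finite list of independence tests on sub-samples, and so a finite list of polynomial equations in $P$.

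\begin{fact}[\citealp{richardson23,evansrich19,evans18}]\label{fact}
For any graph $\G$ and any finite alphabets, put $D(\G)=\sum_{S\text{ linked}}\prod_{v\in S}(|\X_v|-1)$. Then $\N(\G)$ is a smooth manifold of dimension $D(\G)$, and it is the image of an open subset of $\mathbb{R}^{D(\G)}$ under a polynomial map. It contains the positive laws of $\M(\G)$, and $\M(\G)$ also has dimension $D(\G)$.
\end{fact}

\noindent{\bf Sufficient condition.} With a witness, the outcomes of these tests determine the back-door sets. The proof is in Appendix~\ref{app:suff}.

\begin{theorem}\label{thm:suff}
Let Assumption~\ref{as:four} hold, and let $\G$ and $\G'$ satisfy Assumption~\ref{as:pre}. Suppose that $\G$ has a witness and at least one back-door set. If $\N(\G')=\N(\G)$, then $\G'$ and $\G$ have the same back-door sets.
\end{theorem}

The idea is to build a distribution in which confounding can be switched on and off. If the ancestors of $y$ in $\G$ leave a back-door path open in $\G'$, that path creates a bias with the same sign in every stratum. No averaging over strata can remove it. We then let the witness control the switch, which violates an invariance implied by $\G$. The path comes from $\G'$ and the switch from $\G$. Each uses one bit of every feature, which explains Assumption~\ref{as:four}.\\

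\noindent{\bf Necessary condition.} Without a witness, nothing in the distribution can certify a set. This includes its inequality constraints. The proof is in Appendix~\ref{app:nec} and does not use Assumption~\ref{as:four}.

\begin{theorem}\label{thm:nec}
Let $\G$ satisfy Assumption~\ref{as:pre} and have no witness. Then $\N(\G)=\N(\G^+)$. If the expert sends the same message for $\G$ and $\G^+$, then every sound rule returns the empty family on almost every model on $\G$.
\end{theorem}

\begin{remark}
The message may list all directed edges and all bi-directed edges other than $t\bi y$. The M-bias graph, with $t\bi x_1\bi y$ and $t\to y$, has no witness. So the failure on this graph noted by \citet{shah22} is shared by every sound rule with such an expert.
\end{remark}

\noindent{\bf Equivalence.} The two theorems give an exact boundary. The proof is in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor}
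Under Assumption~\ref{as:four}, Algorithm~\ref{alg} is sound. If $\G$ satisfies Assumption~\ref{as:pre} and has a back-door set, the following are equivalent.
\begin{enumerate}
\item[(i)] $\G$ has a witness.
\item[(ii)] Algorithm~\ref{alg}, which uses no expert, returns exactly the back-door sets on almost every model on $\G$.
\item[(iii)] Some sound rule, whose expert sends the same message for $\G$ and $\G^+$, returns a non-empty family on a positive-measure set of models on $\G$.
\end{enumerate}
\end{corollary}

\noindent{\bf An illustrative example.} For $d\ge2$, let $\G_d$ have the features $a,b_1,\dots,b_{d-1}$. It has all forward edges in the order $a,b_1,\dots,b_{d-1},t$, the edge $t\to y$, and the edges $b_i\bi y$ (Figure~\ref{fig}, left).

A back-door set must contain each $b_i$, because of $t\leftarrow b_i\bi y$. It must then contain $a$, because of $t\leftarrow a\to b_1\bi y$. The only back-door set is therefore $\bx$, which contains every parent of $t$.

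Still, $a$ is a witness. In $\G_d^+$ the set $\{t,y\}$ carries $\{a,y\}$. In $\G_d$, a connected set containing $y$ either equals $\{y\}$ or has some $b_i$ as a sink, so it does not carry $\{a,y\}$.

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=latex,thick,every node/.style={circle,draw,minimum size=8mm,inner sep=1pt}]
\node (a) at (0,0) {$a$}; \node (b) at (1.5,0) {$b_1$};
\node (t) at (3,0) {$t$}; \node (y) at (4.5,0) {$y$};
\draw[->] (a)--(b); \draw[->] (b)--(t); \draw[->] (t)--(y);
\draw[->] (a) to[bend right=40] (t);
\draw[<->,dashed] (b) to[bend left=40] (y);
\node (w) at (7,0) {$w$}; \node (c2) at (8.5,0) {$b_2$}; \node (c1) at (10,0) {$b_1$};
\node (t2) at (11.5,0) {$t$}; \node (y2) at (13,0) {$y$};
\draw[->] (w)--(c2); \draw[->] (c2)--(c1); \draw[->] (c1)--(t2); \draw[->] (t2)--(y2);
\draw[<->,dashed] (c1) to[bend left=35] (y2);
\draw[<->,dashed] (c2) to[bend left=50] (y2);
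\end{tikzpicture}
\caption{Left: the graph $\G_2$, with witness $a$. Right: a witness $w$ that is not adjacent to $t$.}
\label{fig}
\end{figure}

In $\G_d$ the step $(t,\bx)$ randomizes the treatment, and afterwards $a\indep y\mid t$ holds. If $a$ is known to be a parent, this one test is a certificate. The following statement holds for all alphabets and is proved in Appendix~\ref{app:path}.

\begin{proposition}\label{prop}
Let the expert name a parent $a$ of $t$. The rule that returns every $\bz\ni a$ such that $a\indep y\mid t$ holds after the step $(t,\bz)$ is sound.
\end{proposition}

A witness can also be far from the treatment. In the chain $w\to b_k\to\dots\to b_1\to t\to y$ with all edges $b_i\bi y$, the only witness is $w$ (Figure~\ref{fig}, right).\\

\noindent{\bf A lower bound for fixed sub-sampling.} A \emph{fixed test on batches of size $m$} is a statement $f\indep g\mid h$. Here $f,g,h$ are finite-valued functions of $m$ independent units and of independent noise, chosen without reference to $P$. The test of \citet{shah22} has this form with $m=1$, for any environment variable and any fixed representation of the features. Such a statement is a list of polynomial equations of degree at most $2m$ in $P$. The next result is proved in Appendix~\ref{app:deg}.

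\begin{theorem}\label{thm:deg}
Let Assumption~\ref{as:four} hold. A polynomial of degree at most $4^{d-1}-2$ that vanishes on $\M(\G_d)$ vanishes on every law on $V$.

Consequently, suppose that a sound rule sees only the outcomes of countably many fixed tests on batches of size less than $4^{d-1}/2$, and a message that is the same for $\G_d$ and $\G_d^+$. Then it returns the empty family on almost every model on $\G_d$.
\end{theorem}

\noindent{\bf Comparison with \citet{shah22}.} Suppose that a back-door set $\bz$ omits a parent $a$ of $t$. Then $\bz\cup\{t\}$ d-separates $a$ from $y$. A set carrying $\{a,y\}$ would supply an inducing path between them, which no set can block. So $\{a,y\}$ is not linked in $\G$, and $a$ is a witness. Thus, whenever their criterion accepts one set, Corollary~\ref{cor} recovers all back-door sets without being told $a$. Their result keeps two advantages: it needs a weaker faithfulness assumption, and it can reject sets in graphs with no witness.\\

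\noindent{\bf Comparison with \citet{entner13} and \citet{perkovic18}.} Their completeness theorems concern what follows from conditional independences. By Theorem~\ref{thm:deg}, almost every model on $\G_d$ has none. Those theorems therefore do not extend to all rules, and Corollary~\ref{cor} gives the boundary for all rules.

\section{Algorithm}\label{sec:alg}
Algorithm~\ref{alg} runs finitely many independence tests on sub-samples, picks a smallest model that passes, and reads the answer from its graph. By Theorem~\ref{thm:suff}, ties can be broken arbitrarily. The algorithm enumerates graphs, and its purpose is to show that the boundary is attained.

\begin{algorithm}[h]
\KwIn{a positive law $P$ on $V$}
\KwOut{a family of subsets of $\bx$}
\For{every graph $\G'$ satisfying Assumption~\ref{as:pre}}{test by sub-sampling whether $P\in\N(\G')$\;}
among the graphs that pass, choose $\widehat\G$ with the least $D(\widehat\G)$\;
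\eIf{$\widehat\G$ has a witness}{\Return the back-door sets of $\widehat\G$\;}{\Return the empty family\;}
\caption{Listing back-door sets without an expert}
\label{alg}
\end{algorithm}

\section{Conclusion and Discussion}\label{sec:disc}
In a generic model, the observational distribution certifies either all back-door sets or none. A witness decides which, and repeated sub-sampling certifies everything that can be certified.\\

\noindent{\bf Minimal DAG knowledge.} A statement by the expert can enlarge the certifiable family only if it distinguishes $\G$ from $\G^+$. The statement that all parents of the treatment are observed, used in the appendix of \citet{shah22}, is of this kind. No statement about directed edges among observed variables is.\\

\noindent{\bf Assumptions \ref{as:pre} and \ref{as:four}.} We have not proved Theorem~\ref{thm:suff} for features with two or three values, or for post-treatment features. Nor do we treat effects that are identified without any back-door set.\\

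\noindent{\bf Finite samples.} Our results concern the population law, as does the equivalence of \citet{shah22}. Excluding a null set of models does not give uniform guarantees in finite samples \citep{robins03}. An efficient search for witnesses from data remains open.

\appendix
\section*{Appendix}
\noindent{\bf Organization.} Appendix~\ref{app:prelim} collects tools. Appendix~\ref{app:path} builds a model from an open back-door path and proves Proposition~\ref{prop}. Appendices~\ref{app:suff} to~\ref{app:deg} prove Theorem~\ref{thm:suff}, Theorem~\ref{thm:nec}, Corollary~\ref{cor} and Theorem~\ref{thm:deg}, in that order. All causal graphs below satisfy Assumption~\ref{as:pre}.

\section{Additional notations and tools}\label{app:prelim}
\subsection{Polynomial identities}
The set $\M(\G)$ is semi-algebraic, and its positive laws are dense in it. By the parametrization in Fact~\ref{fact}, a polynomial that vanishes on a $D(\G)$-dimensional semi-algebraic subset of $\N(\G)$ vanishes on all of $\N(\G)$. This has two consequences.
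\begin{enumerate}
\item[(P1)] A polynomial identity holds on the positive laws of $\M(\G)$ if and only if it holds on $\M(\G)$, and if and only if it holds on $\N(\G)$.
\item[(P2)] If $\N(\G)\subseteq\N(\G')$ and $D(\G)\ge D(\G')$, then $\N(\G)=\N(\G')$.
\end{enumerate}
We apply (P1) to rational identities by clearing denominators. All denominators that occur are non-zero on positive laws.

\subsection{Labels and contrasts}
Map the alphabet of each feature onto $\{\pm1\}^2$, and the alphabet of $y$ onto $\{\pm1\}$. We call the image of a value its \emph{label}, and write $\bx^1,\bx^2$ for the two layers of feature labels. The treatment is its own label. Let $\rho_v$ pick a uniform label and then a uniform value with that label.

A law on the labels, or on one layer of them, is \emph{padded} by drawing each variable independently from $\rho_v$ conditioned on the given part of its label. Padding a model on $\G$ gives a model on $\G$. In a padded law, $P(v\mid W)$ is the corresponding conditional law of the labels times the padding factor of $v$. So steps commute with padding, when the reference laws on labels are uniform. Padding also neither creates nor destroys conditional independences. Hence a positive law on labels lies in the nested model exactly when its padding does. We identify the two laws.

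We write $\M_2(\G)$ and $\N_2(\G)$ for the two sets of laws when all alphabets are $\{\pm1\}$. For a positive conditional law $\kappa(t,y\mid\bz)$, its \emph{contrast} is the function
\[
\con(\kappa)(\bz)=\kappa(y=+\mid t=+,\bz)-\kappa(y=+\mid t=-,\bz),
\]
where $y=+$ refers to the label.

\subsection{Reductions}
Let $B$ be $\{y\}$ or $\{w,y\}$. The connected sets that contain $y$ and have all their sinks in $B$ are closed under union. Let $\langle B\rangle$ be the largest one, and put $Y=\langle y\rangle$. As $y$ has no child, $\{w,y\}$ is linked exactly when $w\in\langle w,y\rangle\cup\pa(\langle w,y\rangle)$.

Fix a topological order $\prec$ of $\G$ that ends with $t,y$. The \emph{reduction for $B$} starts with $R=V$ and repeats the following while possible.
\begin{itemize}
\item If $R$ has a sink $v\notin B$, \emph{erase} it: remove $v$ from $R$ and apply the step $(v,V\setminus\{v\})$.
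\item Otherwise, if $R$ is not connected, \emph{cut} all vertices of $R$ outside the district of $y$ in $R$: remove each such $v$ and apply the step $(v,\{u:u\prec v\})$.
\end{itemize}
Neither operation removes a vertex of $\langle B\rangle$. The final $R$ is connected and has its sinks in $B$, so it equals $\langle B\rangle$. Running the graph operations in $\G$ and in $\G^+$ finds all witnesses in polynomial time.

Given a model on $\G$ with positive law, let $P_R$ be the law obtained by setting each $v\notin R$ to an independent draw from $\rho_v$. Throughout the reduction, the current law is $P_R$. Indeed, erasing replaces $v$ by an independent draw, and this is an intervention because $v$ has no child in $R$. For cutting, $P_R$ is a product of one factor for each district of $R$ and the factors $\rho_v$ for $v\notin R$. The factor of a district is the product of $P_R(v\mid\{u:u\prec v\})$ over its members \citep{tian02}. Cutting replaces exactly these factors by reference laws.

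In particular, the final law of $y$ given all other variables depends only on the variables in $\langle B\rangle\cup\pa(\langle B\rangle)$.

\section{Open paths and the proof of Proposition~\ref{prop}}\label{app:path}
The following lemma refines the usual proof that d-separation is complete \citep{geiger88,meek95}. We need the bias to have the same sign in every stratum.

\begin{lemma}\label{lem:path}
Suppose $\bz$ is not a back-door set of $\G$. Then there are binary models on $\G$ with positive laws $\Gamma_p$, $p\in[0,1]$, with these properties. They differ only in the table of $t$, which is affine in $p$. The table of $y$ ignores $t$. For some constant $c\neq0$ and every value of $\bz$,
\begin{equation}\label{eq:bias}
\con\big(\Gamma_p(t,y\mid\bz)\big)=\frac{c\,p}{\Gamma_p(t=+,\bz)\,\Gamma_p(t=-,\bz)}.
\end{equation}
In particular, adjusting for $\bz$ gives the wrong effect in almost every model on $\G$.
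\end{lemma}

\begin{proof}
Draw the hidden variables as vertices and delete $t\to y$. There is a path $\pi$ from $t$ to $y$ that is open given $\bz$. For each collider $u$ on it, take a directed path $\delta_u$ from $u$ whose last vertex is its only vertex in $\bz$. Choose these paths to minimize first the number of colliders, and then the total length of the $\delta_u$.

Suppose $\delta_u$ returns to $\pi$, first at $v\ne u$. Then $v\notin\{t,y\}$, since $v$ has a child or lies in $\bz$. Replace the part of $\pi$ between $u$ and $v$ by that part of $\delta_u$. The new path is open. It loses the collider $u$ and gains at most the collider $v$, which has a shorter path to $\bz$. This contradicts the choice.

Next suppose $\delta_u$ meets $\delta_{u'}$ with $u'\neq u$, first at $v$. Rerouting $\pi$ through $u\to\dots\to v\leftarrow\dots\leftarrow u'$ gives an open path with fewer colliders, again a contradiction. So the $\delta_u$ are disjoint and meet $\pi$ only at their starting points.

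Keep only the edges of these paths. Give each vertex $v\in\{\pm1\}$ the conditional law
\[
\tfrac12\big(1+\theta_v\,v\cdot(\text{sum of its kept parents})\big),
\]
with $\theta_t=p/4$ and $\theta_v=1/4$ otherwise.

For a fixed value of $\bz$, the $2\times2$ matrix $\Gamma_p(t,y,\bz)$ is a fixed positive constant times a product of $2\times 2$ matrices. There is one matrix for each two consecutive non-colliders $\alpha,\beta$ on $\pi$, endpoints included.
\begin{itemize}
\item If they are adjacent, its entries are $1+\theta\alpha\beta$, where $\theta$ belongs to the child. Its determinant $4\theta$ equals $p$ for the edge into $t$ and $1$ otherwise.
\item If a collider $u$ lies between them, its entries are $1+\gamma(\alpha+\beta)$. Here $\gamma=\pm4^{-j}$, the path $\delta_u$ has $j$ vertices, and the sign is the value of its last vertex. The determinant $-4\gamma^2$ does not depend on that sign.
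\end{itemize}
So $\det\Gamma_p(t,y,\bz)=cp$, where $c\neq0$ does not depend on the value of $\bz$. Dividing by the two row sums gives \eqref{eq:bias}.

At $p=1$ the true effect is zero and the adjusted effect is not. Their difference is a rational function of the tables, so it is non-zero almost everywhere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
After the step $(t,\bz)$, the law of $y$ given $a$ and $t$ is
\[
\sum_{\bz\setminus a}P(\bz\setminus a\mid a)\,P(y\mid\bz,t).
\]
Suppose $\bz$ is not a back-door set. In the models of Lemma~\ref{lem:path}, let $t$ use the table with $p=1$ when $a=+$, and the table with $p=0$ when $a=-$. This is allowed because $a$ is a parent of $t$. By \eqref{eq:bias}, the contrast given $a$ after the step is non-zero at $a=+$ and zero at $a=-$. So the test fails for one model, which can be padded to any alphabets. The test is a rational identity in the tables, and therefore fails for almost every model.
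\end{proof}

\section{Proof of Theorem~\ref{thm:suff}}\label{app:suff}
Let $w$ be a witness in $\G$, and let $\bz_0$ be the set of features that are ancestors of $y$ in $\G$. When some back-door set exists, $\bz_0$ is one \citep{vanderweele11}. A bi-directed path from $t$ to $y$ through $\bz_0$ would be open given $\bz_0$. So $t$ and $y$ lie in different districts of $\bz_0\cup\{t,y\}$. Since $Y$ consists of $y$ and some of its ancestors, $t\notin Y$.

\subsection{Two identities}
Let $\Phi$ be the sequence of steps in the reduction for $\{w,y\}$ in $\G$, and $\Psi$ the sequence for $\{y\}$. Because $\{w,y\}$ is not linked, $w\notin\langle w,y\rangle$. Hence $\langle w,y\rangle=Y$ and $w\notin Y\cup\pa(Y)$. Both reductions end at $Y$.

For a positive law $P$, let $\Delta^\Phi(P)$ be the contrast given $\bx$ after applying $\Phi$ to $P$. Define $\Delta^\Psi(P)$ likewise. By Appendix~\ref{app:prelim} and (P1), every $P\in\N(\G)$ satisfies
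\begin{align}
&\Delta^\Phi(P)=\Delta^\Psi(P),\label{eq:same}\\
&\Delta^\Phi(P)(\bx)\ \text{does not depend on }w.\label{eq:inv}
\end{align}

We also need to know how the steps act on an arbitrary positive law $\mu(\bx)\kappa(t,y\mid\bx)$. A step on a feature changes $\mu$ in a way that depends only on $\mu$.
\begin{itemize}
\item Erasing a feature $v$ averages $\kappa$ over $v$, with weights $\mu(v\mid\bx\setminus v)$.
\item Cutting a feature leaves $\kappa$ unchanged.
\item Cutting $t$ leaves $\mu$ unchanged and replaces $\kappa$ by $\frac12\kappa(y\mid t,\bx)$.
\end{itemize}
The treatment is never a sink of $R$, so it is cut, exactly once. Therefore
\begin{equation}\label{eq:form}
\Delta^\Phi(P)=A_2\con(A_1\kappa),
\end{equation}
where $A_1$ and $A_2$ are the averaging operators of the erasures before and after that cut. They are determined by $\mu$. Put $A=A_2A_1$.

The sequence $\Psi$ first erases exactly the non-ancestors of $y$, and its first cut includes $t$. So each value of $\Delta^\Psi(P)$ is an average of values of $\con(P(t,y\mid\bz_0))$, with weights determined by $\mu$.

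\subsection{The switch}
For a positive binary law $L$ on $V$, put $\sigma_L(\bx)=L(t=+\mid\bx)$. Let $A^L$ be the operator $A$ determined by the feature law of $L$.

\begin{lemma}\label{lem:switch}
There is a positive $L\in\M_2(\G)$ such that $A^L\sigma_L$ depends on $w$.
\end{lemma}

\begin{proof}
Let $C$ carry $\{w,y\}$ in $\G^+$. It is not connected in $\G$, since $w$ is a witness. So it has exactly two districts in $\G$. One of them, $K_0$, contains $t$. The other, $C_y$, contains $y$. We follow $C$ through the reduction for $\{w,y\}$, in which $w$ is never erased.
\begin{enumerate}
\item[(a)] An erased vertex $v\in C$ is not a sink of $C$. So it has a child $c(v)\in C$, and that child was removed earlier.
\item[(b)] Some vertex of $C$ is removed, because $t\notin Y$. By (a), the first operation that removes one is a cut. It spares $C_y$, so it removes all of the connected set $K_0$.
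\item[(c)] Let $K_1,\dots,K_r$ be the districts of $C_y\setminus\{y\}$ that lose a vertex. Each $K_i\cup\{y\}$ is connected, so $K_i$ first loses a vertex by an erasure. Call that vertex $u_i$, and note that $c(u_i)\notin K_i$. Number the districts in the order of these erasures.
\end{enumerate}
Put $K=K_0\cup\dots\cup K_r$. It contains every removed vertex of $C$, that is, all of $C\setminus Y$. We have $w\in C\cup\pa(C)$ and $w\notin Y\cup\pa(Y)$, so $w\in K\cup\pa(K)$.

\emph{The model.} Declare each erased $v\in K$ to be an \emph{input} of $c(v)\in K$. If $w\notin K$, also declare $w$ to be an input of one of its children in $K$. Choose a bi-directed spanning tree of each $K_i$, and put independent fair signs on its edges.

Each $v\in K$ is the product of its inputs and of the signs on its tree edges. One vertex in each $K_i$ is further multiplied by an independent sign of mean $\varepsilon=1/2$. All other variables are independent fair signs.

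Let $\chi_i$ be the product, over $v\in K_i$, of $v$ times its inputs. It is a monomial in the variables of $K_i\cup\pa(K_i)$, where we use $v^2=1$. The tree signs make the $|K_i|$ factors of $\chi_i$ uniform given their product, and that product has mean $\varepsilon$. Passing from the variables to these factors is a triangular bijection. Hence
\[
L\propto\prod_{i=0}^r(1+\varepsilon\chi_i).
\]
The variable $t$ occurs only in $\chi_0$. Write $\chi_0=t f_0$ and $f_i=f_0\chi_1\cdots\chi_i$. Then the feature law is proportional to $\prod_{i\ge1}(1+\varepsilon\chi_i)$, and $\sigma_L=(1+\varepsilon f_0)/2$.

In $f_r$, each erased vertex of $K$ occurs twice and cancels. No other erased vertex occurs, and $w$ occurs exactly once. So $f_r$ contains $w$ and no erased vertex.

\emph{The reduction.} We claim that, when exactly $u_1,\dots,u_i$ among the $u_j$ have been erased, the current feature law and the averaged function are
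\[
\mu\propto\prod_{j>i}(1+\varepsilon\chi_j)\qquad\text{and}\qquad\tfrac12\big(1+\varepsilon^{i+1}f_i\big).
\]
This holds at the start. At stage $i$, each $K_j$ with $j>i$ lies entirely in $R$. There are three kinds of feature step.
\begin{itemize}
\item \emph{A feature $v$ is cut.} By (c), it lies in no $K_j$ with $j>i$. The law $\mu$ comes from the model in which only those $K_j$ keep their equations. In that model $v$ is a fair sign independent of its predecessors. Nothing changes.
\item \emph{A feature $v\ne u_{i+1}$ is erased.} It lies in no $K_j$ with $j>i$. As a sink of $R$, it is not a parent of one either. So it occurs in no such $\chi_j$, and not in $f_i=f_r\prod_{j>i}\chi_j$. Nothing changes.
\item \emph{The feature $u_{i+1}$ is erased.} It occurs in $\chi_{i+1}$, by (c). As in the previous case, it occurs neither in $\chi_j$ for $j>i+1$ nor in $f_{i+1}$. So $\mu$ loses the factor $1+\varepsilon\chi_{i+1}$, and the conditional mean of $f_i=f_{i+1}\chi_{i+1}$ given the other features is $\varepsilon f_{i+1}$.
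\end{itemize}
This proves the claim. At the end, $A^L\sigma_L=(1+\varepsilon^{r+1}f_r)/2$, which depends on $w$.
\end{proof}

\subsection{Completing the proof}
We first show that $\bz_0$ is a back-door set of $\G'$. Suppose it is not, and let $\Gamma_p$ be given by Lemma~\ref{lem:path} for $\G'$ and $\bz_0$. For a binary law $L$, define a law on labels by
\[
P^{L,p}(\bx^1,\bx^2,t,y)=L(\bx^1,+)\,\Gamma_p(\bx^2,t,y)+L(\bx^1,-)\,\Gamma_0(\bx^2,t,y).
\]
Here $L(\bx^1,\pm)$ is the marginal of $L$ on the features and the treatment.

\medskip\noindent\emph{Step 1: $P^{L,p}\in\N(\G)$ for every positive $L\in\M_2(\G)$.}
First take $L\in\M_2(\G')$. Run its model in the first layer, and the model of Lemma~\ref{lem:path} independently in the second. The vertex $t$ privately computes the sign that the first model would give it. It then uses the second model's table with parameter $p$ if the sign is $+$, and with parameter $0$ otherwise. This shows $P^{L,p}\in\M(\G')$.

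The map $L\mapsto P^{L,p}$ is linear. So each polynomial defining $\N(\G')$, composed with this map, vanishes on $\M_2(\G')$. By (P1) for binary alphabets, it vanishes on $\N_2(\G')$.

Now let $L\in\M_2(\G)$ be positive. Its padding lies in $\N(\G)=\N(\G')$, so $L\in\N_2(\G')$. Since $P^{L,p}$ is positive, it lies in $\N(\G')=\N(\G)$.

\medskip\noindent\emph{Step 2: the derivative factorizes.}
Write $\Gamma_p(t,y\mid\bx^2)=\kappa_0+p\kappa_1$. Under $P^{L,p}$ the two feature layers are independent, their law does not depend on $p$, and
\[
\kappa(t,y\mid\bx^1,\bx^2)=\kappa_0(t,y\mid\bx^2)+p\,\sigma_L(\bx^1)\,\kappa_1(t,y\mid\bx^2).
\]
Each feature step acts on the two layers separately. So the operators in \eqref{eq:form} are tensor products $A_j=A_j^L\otimes A_j^\Gamma$.

Put $g(q,\bx^2)=\con(A_1^\Gamma\kappa_0+qA_1^\Gamma\kappa_1)(\bx^2)$, which is smooth near $q=0$. Averaging preserves constants, so $\con(A_1\kappa)=g\big(p\,(A_1^L\sigma_L)(\bx^1),\bx^2\big)$. Therefore
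\begin{equation}\label{eq:der}
\frac{d}{dp}\Delta^\Phi(P^{L,p})\Big|_{p=0}=(A^L\sigma_L)(\bx^1)\;h(\bx^2),
\qquad\text{where } h=A_2^\Gamma\,\partial_qg(0,\cdot).
\end{equation}
The function $h$ does not depend on $L$.

\medskip\noindent\emph{Step 3: the contradiction.}
Take $L$ uniform. Then $P^{L,p}$ is $\Gamma_{p/2}$ with an independent uniform first layer, and \eqref{eq:der} equals $h/2$. By \eqref{eq:bias}, the derivative at $p=0$ of the contrast given $\bz_0$ has the strict sign of $c$ in every stratum. The derivative of $\Delta^\Psi(P^{L,p})$ is an average of these numbers, so it is nowhere zero. By Step 1 and \eqref{eq:same}, $h$ is nowhere zero.

Now take $L$ from Lemma~\ref{lem:switch}. Then \eqref{eq:der} depends on $w$. This contradicts Step 1 and \eqref{eq:inv}. Hence $\bz_0$ is a back-door set of $\G'$.

\medskip\noindent\emph{Step 4: all other sets.}
Let $\tau_\bz(P)=\sum_{\bz}P(\bz)\con(P(t,y\mid\bz))$. Consider either graph. There $\tau_{\bz_0}$ is the true effect of $t$ on the event $y=+$. If $\bz$ is a back-door set, then $\tau_\bz=\tau_{\bz_0}$ for all models with positive law. If it is not, Lemma~\ref{lem:path} gives a model in which they differ. By (P1), $\bz$ is a back-door set exactly when $\tau_\bz=\tau_{\bz_0}$ on the nested model. The two graphs have the same nested model, so they have the same back-door sets.\qed

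\section{Proof of Theorem~\ref{thm:nec}}\label{app:nec}
\begin{lemma}\label{lem:pairs}
If $\G$ has no witness, then $\G$ and $\G^+$ have the same linked sets.
\end{lemma}

\begin{proof}
A set linked in $\G$ is clearly linked in $\G^+$. For the converse, let $Y^+$ be $\langle y\rangle$ computed in $\G^+$. It contains $Y$ and $t$.

If a pair $\{v,y\}$ is linked in $\G^+$, then it is linked in $\G$. For features this is the hypothesis, and $\{y\}$ carries $\{t,y\}$. Let $C_v\ni y$ carry the pair in $\G$. For such a $v$ outside $Y^+$, we have two implications.
\begin{enumerate}
\item[(a)] If $v\notin\pa(Y^+)$, then $v\in C_v$.
\item[(b)] If $v\in\pa(Y^+)$, then $v\in\pa(Y)$.
\end{enumerate}
To see this, note that $v\notin C_v$ implies $C_v\subseteq Y$, and so $v\in\pa(Y)$. This gives (a). For (b), if $v\in C_v$, then $C_v\cup Y^+$ would be connected in $\G^+$ with $y$ as its only sink. That contradicts $v\notin Y^+$.

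Let $C$ carry a set $S$ in $\G^+$. If $y\notin C$, then $C$ carries $S$ in $\G$ too. Otherwise $y\in S$, and we may enlarge $C$ to contain $Y^+$. Put $B=C\setminus Y^+$, and let
\[
W_1=\{v\in B: v\text{ has a bi-directed edge to }Y^+\},\qquad
W_2=\big(S\cap(Y^+\cup\pa(Y^+))\big)\setminus\{y\}.
\]
For $v\in W_1\cup W_2$, the pair $\{v,y\}$ is carried in $\G^+$ by $Y^+\cup\{v\}$ or by $Y^+$. So $C_v$ is defined. We show that
\[
C'=B\cup Y\cup\bigcup_{v\in W_1\cup W_2}C_v
\]
carries $S$ in $\G$.

\emph{$C'$ is connected.} The sets $Y$ and $C_v$ are connected and contain $y$. Each vertex of $B$ is joined inside $B$, by bi-directed edges of $\G$, to some $v\in W_1$. That $v$ is not in $\pa(Y^+)$, by maximality of $Y^+$. So $v\in C_v$, by (a).

\emph{Its sinks lie in $S$.} Let $u\notin S$ be a sink of $C'$. If $u\in B$, it has a child in $C$, which must lie in $Y^+$. Then $Y^+$ carries $\{u,y\}$ in $\G^+$, and (b) gives $u$ a child in $Y\subseteq C'$. This is a contradiction. If $u\notin B$, it is a sink of some $C_v$, so $u=v\in W_2\subseteq S$. This is again a contradiction.

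\emph{It covers $S$.} A vertex $v\in S\setminus\{y\}$ lies in $B\cup\pa(B)$ or in $W_2$. In the second case it lies in $C_v\cup\pa(C_v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
We have $\M(\G)\subseteq\M(\G^+)$, so (P1) gives $\N(\G)\subseteq\N(\G^+)$. By Lemma~\ref{lem:pairs} and (P2), these are the same manifold $\N$, of dimension $D$. ``Volume'' below means $D$-dimensional volume on $\N$.

Let $F$ and $F^+$ be the polynomial maps from positive tables on $\G$ and on $\G^+$ into $\N$. Their images have dimension $D$. So each map has rank $D$ on an open dense semi-algebraic set of full measure. Let $U$ be this set for $F^+$.

The semi-algebraic set $F^+(U)$ is dense in $\M(\G^+)$. Taking the closure of a semi-algebraic set adds only a set of smaller dimension. Hence $(\M(\G)\cap\N)\setminus F^+(U)$ has volume zero.

Let $E\subseteq\N$ be the set of laws on which the rule, given the common message, returns a non-empty family. Suppose $F^{-1}(E)$ has positive measure. Near a point of rank $D$, a map into $\N$ is a coordinate projection in suitable charts. So $E\cap\M(\G)$ has positive volume, and then so does $E\cap F^+(U)$. Covering $U$ by countably many such charts shows that $(F^+)^{-1}(E)$ has positive measure.

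On these models on $\G^+$ the rule returns a set, although $\G^+$ has no back-door set. This contradicts soundness.
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
Finitely many polynomials define all the nested models on $V$. Each vanishes either on all of $\M(\G)$ or only on a null set of models on $\G$. So, for almost every model on $\G$, its law lies in $\N(\G')$ exactly when $\N(\G)\subseteq\N(\G')$. The graph $\G$ itself passes, so (P2) gives $\N(\widehat\G)=\N(\G)$.

If Algorithm~\ref{alg} returns a set, then $\widehat\G$ has a witness and a back-door set. Theorem~\ref{thm:suff}, applied to $\widehat\G$, shows that the output is the family of back-door sets of $\G$. So the algorithm is sound.

Assume (i). By Theorem~\ref{thm:suff}, $\widehat\G$ has the same back-door sets as $\G$. If $\widehat\G$ had no witness, Theorem~\ref{thm:nec} would give $\N(\widehat\G^+)=\N(\G)$. Theorem~\ref{thm:suff} would then give $\widehat\G^+$ a back-door set, which is impossible. This proves (ii). Finally, (ii) implies (iii) by soundness, and (iii) implies (i) by Theorem~\ref{thm:nec}.\qed

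\section{Proof of Theorem~\ref{thm:deg}}\label{app:deg}
Let $\bb=(b_1,\dots,b_{d-1})$. It takes $N\ge4^{d-1}$ values.

We first compute $D(\G_d)$. A non-empty set without $y$ is carried by its last vertex. A set containing $y$ and some $b_i$ is carried by $y$ together with its last $b_i$. The sets $\{y\}$ and $\{t,y\}$ are carried by $\{y\}$. The remaining sets, $\{a,y\}$ and $\{a,t,y\}$, are not linked, by the argument in Section~\ref{sec:main}. So $D(\G_d)$ is the dimension of the probability simplex minus $2(|\X_a|-1)(|\X_y|-1)$.

Suppose a polynomial $H$ of degree at most $N-2$ vanishes on $\M(\G_d)$ but not on the whole simplex. Since probabilities sum to one, we may take $H$ homogeneous. Pick one of its monomials. The cells $P(a,\bb,t,y)$ in this monomial involve at most $N-2$ values of $\bb$. Let $\bb^+\ne\bb^-$ be two values that it avoids.

For every positive law in $\M(\G_d)$, the invariance $a\indep y\mid t$ holds after the step $(t,\bx)$. That is, for some conditional law $\phi$,
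\begin{equation}\label{eq:verma}
\sum_{\bb}P(\bb\mid a)\,P(y\mid a,\bb,t)=\phi(y\mid t)\qquad\text{for all }a,t,y.
\end{equation}
Take as free parameters $P(a,\bb)$, $P(t\mid a,\bb)$, $\phi(y\mid t)$, and $P(y\mid a,\bb,t)$ for $\bb\ne\bb^t$. Solve \eqref{eq:verma} for $P(y\mid a,\bb^t,t)$. This gives a rational parametrization, defined whenever all $P(a,\bb)$ are positive.

It has exactly $D(\G_d)$ parameters, and its image contains the positive laws of $\M(\G_d)$. Those laws form a set of dimension $D(\G_d)$. So $H$ vanishes on an open set of parameters, and hence for all parameters.

Now set $P(t\mid a,\bb^t)=0$ for all $a$ and $t$. Since $\bb^+\neq\bb^-$, this is compatible with $P(a,\bb)>0$. We obtain every law that is zero on the cells $(a,\bb^t,t,y)$ and positive elsewhere. By homogeneity, $H$ vanishes on the coordinate subspace where those cells are zero. But the restriction of $H$ to that subspace still contains the chosen monomial. This contradiction proves the first statement.

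For the second statement, the test $f\indep g\mid h$ consists of the equations
\[
\Pr(f,g,h)\Pr(h)=\Pr(f,h)\Pr(g,h).
\]
On batches of size $m<4^{d-1}/2$, they have degree at most $2m\le4^{d-1}-2$. Suppose the test holds on a positive-measure set of models on $\G_d$ or on $\G_d^+$. Then it holds on all of $\M(\G_d)$, and so on every law.

Thus almost every model on either graph passes exactly those tests that every law passes. The rule has the same output on almost all models on both graphs. Soundness on $\G_d^+$ forces this output to be empty.\qed

\end{document}
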